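\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{booktabs,enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\newcommand{\fro}[1]{\|#1\|_{\mathrm{Fr}}}

\title{A Short Convergence Proof for FedNPG-ADMM\\ via a Heavy-Ball Identity}
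\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FedNPG-ADMM, introduced by Lan, Wang, Anderson, Brinton and Aggarwal, lets $N$ agents run a natural policy gradient (NPG) method while exchanging only vectors. Their main theorem gives an $\epsilon$-stationary policy after $\mathcal{O}(\frac{1}{(1-\gamma)^2\epsilon})$ rounds, with $\mathcal{O}(\frac{1}{(1-\gamma)^4N\epsilon})$ trajectories per agent and round, where $\gamma$ is the discount factor. We give a short, self-contained proof of these rates that never compares the update with the exact NPG direction. Averaging over the agents cancels the dual variables and leaves a heavy-ball recursion, and one inner product then gives the rate. The proof uses the original assumptions, and covers the original step size and every ADMM penalty. The printed statement needs two corrections, which we show by example to be necessary. The constant in the iteration count must be changed, and beyond order $\epsilon^{-1/2}$ agents the linear speedup holds for separate gradient and Fisher samples but can fail for shared ones.
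\end{abstract}

\section{Introduction}

Natural policy gradient (NPG) methods \cite{kakade,trpo} precondition the policy gradient by the inverse Fisher matrix. When the trajectories are spread over $N$ agents, assembling this matrix costs each agent $d^2$ transmitted numbers per round for a policy with $d$ parameters. In supervised learning, FedNew \cite{fednew} avoids the analogous cost by applying a single pass of the alternating direction method of multipliers (ADMM) to the Newton system in each round. Lan et al.\ \cite{lan} brought this design to reinforcement learning as FedNPG-ADMM. Their Theorem 4.3 asserts that it needs the same order of rounds as NPG, with the samples divided among the agents.

The argument in \cite{lan} follows the distance from the ADMM iterate to the exact NPG direction, a target that moves in every round. It imports a linear rate for ADMM \cite{makhdoumi}, and takes a smoothness lemma and a sample bound for the NPG subproblem from \cite{liu}. It joins these in an error recursion with three auxiliary parameters, which then enters a weighted potential. The result reappears in \cite{thesis}, and we know of no proof by another route. The analysis of FedNew, which is asymptotic and concerns convex losses, also follows a moving target. This suggests a question:

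\medskip
\noindent{\em\textbf{Does the convergence of FedNPG-ADMM require any estimate of how well ADMM solves the NPG subproblem?}}
\medskip

It does not. The dual variables drop out of the averaged update except through the sampling noise, so it is enough to know that they stay bounded. Our contributions are the following.

\begin{enumerate}[leftmargin=*]
\item We show that the server runs a heavy-ball method with positive definite friction and a small error (Lemma \ref{lem:ball}).
\item We deduce the iteration, sample and communication bounds of \cite{lan} from one telescoping sum (Theorem \ref{thm:main}). The ADMM rate and the subproblem bound are not needed, and smoothness is proved in a few lines. The only result we quote is the policy gradient theorem.
\item We show that the statement printed in \cite{lan} is false without our two corrections (Proposition \ref{prop:sharp}).
\end{enumerate}

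The tools are classical. The heavy-ball method is due to Polyak \cite{polyak}, and our last step is its usual energy argument for nonconvex objectives \cite{zavriev,ipiano}. The state that we bound, and the reflection used to bound it, come from the Douglas--Rachford form of ADMM \cite{eckstein}. For $N=1$, the direction is that of the SPRING optimizer \cite{spring} with momentum parameter one; see \cite{sketch} for a sketch-and-project analysis and \cite{wangliu} for convergence with parameter below one. An error of order $\frac1{NB}+\frac1{B^2}$ for local batches of size $B$ is familiar from one-shot averaging \cite{zhang}, where the bias is known to persist as $N$ grows \cite{dane,derezinski}. Jang et al.\ \cite{jang} recently obtained linear speedup for up to $\mathcal{O}(\epsilon^{-1/2})$ agents for a sketched federated NPG method without dual variables. What we add is the reduction of the stochastic multi-agent ADMM iteration to a heavy-ball recursion.

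\section{Background}

\paragraph{Markov Decision Process:}
All agents interact with copies of one Markov decision process, which has a finite action set, reward $r(s,a)$, discount factor $\gamma\in(0,1)$ and a fixed initial distribution. A policy $\pi_\theta$, with $\theta\in\mathbb{R}^d$, has return $J(\theta)=\E\sum_{t\ge0}\gamma^tr(s_t,a_t)$ and advantage function $A_\theta=Q_\theta-V_\theta$. Its score and visitation measure are
\[
\psi_\theta(s,a)=\nabla_\theta\log\pi_\theta(a\mid s),\qquad
\nu_\theta=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}(s_t,a_t).
\]

\paragraph{Natural Policy Gradient:}
The policy gradient theorem \cite{sutton} and the definition of the Fisher matrix read
\[
\nabla J(\theta)=\frac{1}{1-\gamma}\E_{\nu_\theta}[A_\theta\psi_\theta],\qquad
F(\theta)=\E_{\nu_\theta}[\psi_\theta\psi_\theta^\top].
\]
NPG moves in the direction $F(\theta)^{-1}\nabla J(\theta)$.

\paragraph{Federated Sampling:}
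We use the same sampler as the analysis in \cite{lan}, namely Algorithm 3 of \cite{agarwal}. Stop a trajectory at a geometric time to obtain $(s,a)\sim\nu_\theta$, and toss a fair coin. From $s$, play $a$ on heads and a fresh action from $\pi_\theta$ on tails, and then follow $\pi_\theta$. Add up the first $T$ rewards, where $T$ is independent and $\Pr(T>t)=\gamma^t$. Let $\widehat A$ be this sum times $2$ on heads and times $-2$ on tails. Then $\E[\widehat A\mid s,a]=A_\theta(s,a)$, so
\[
\hat\bg=\frac{\widehat A\,\psi_\theta(s,a)}{1-\gamma},\qquad
\hat\bH=\psi_\theta(s,a)\psi_\theta(s,a)^\top
\]
are unbiased for $\nabla J(\theta)$ and $F(\theta)$.

In each round, agent $i$ averages $B$ fresh independent copies of $\hat\bg$ to form $\bg_i$, and $B$ copies of $\hat\bH$ to form $\bH_i$, independently of the other agents. We put $\chi=1$ if the two averages use the same samples (a \emph{shared batch}, as in \cite{lan}). We put $\chi=0$ if they use two independent sets of samples (a \emph{split batch}).

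\section{FedNPG via ADMM}

Algorithm \ref{alg} makes one ADMM pass per round on the problem of minimizing $\sum_i(\frac12\by_i^\top\bH_i\by_i-\bg_i^\top\by_i)$ subject to $\by_i=\by$ for all $i$. Lines 4 and 5 ensure that
\begin{equation}\label{eq:zero}
\sum_{i=1}^N\lambda_i^k=0\quad\text{for all }k.
\end{equation}

\begin{algorithm}[ht]
\caption{FedNPG-ADMM, in the form analyzed in \cite{lan}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Penalty $\rho>0$; step size $\eta>0$; initial $\theta^1$; $\by^0=0$ and $\lambda_i^1=0$.
\FOR{$k=1,\dots,K$}
\STATE Each agent $i$ samples $\bg_i^k$ and $\bH_i^k$ at $\theta^k$.
\STATE Each agent $i$ sends $\by_i^k=(\bH_i^k+\rho\bI)^{-1}(\bg_i^k-\lambda_i^k+\rho\by^{k-1})$.
\STATE The server broadcasts $\by^k=\frac1N\sum_i\by_i^k$ and $\theta^{k+1}=\theta^k+\eta\by^k$.
\STATE Each agent $i$ sets $\lambda_i^{k+1}=\lambda_i^k+\rho(\by_i^k-\by^k)$.
\ENDFOR
\end{algorithmic}
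\end{algorithm}

\noindent\textbf{Remark}: The pseudocode in \cite{lan} also multiplies the step by a trust-region factor $(2N\delta/\sum_i\langle\bg_i^k,\by^k\rangle)^{1/2}$, which is undefined when the denominator is not positive. The radius $\delta$ appears in neither the theorem nor the proof there. That proof treats $\theta^{k+1}=\theta^k+\eta\by^k$ started at $\theta^1$, and so do we.

\section{Convergence Analysis}

Our hypotheses are Assumptions 4.1 and 4.2 of \cite{lan}.

\begin{assumption}\label{as:policy}
For all $\theta,\theta',s,a$, we have $\|\psi_\theta(s,a)\|\le G$, $\|\psi_\theta(s,a)-\psi_{\theta'}(s,a)\|\le M\|\theta-\theta'\|$ and $0\le r(s,a)\le R$.
\end{assumption}

\begin{assumption}\label{as:fisher}
There is $\mu_F>0$ such that $F(\theta)\succeq\mu_F\bI$ for all $\theta$.
\end{assumption}

These imply $\mu_F\le G^2$. The sampled matrices $\bH_i$ may be singular. Let $J^\star=\sup_\theta J(\theta)$, and set
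\[
\Delta=J^\star-J(\theta^1),\qquad
L=\frac{R(G^2+M)}{(1-\gamma)^2},\qquad
\sigma^2=\frac{8G^2R^2}{(1-\gamma)^4},\qquad
\kappa=1+\frac{G^2}{\rho}+\frac{2\rho}{\mu_F}.
\]
Since $|\widehat A|\le2RT$ and $\E T^2\le2/(1-\gamma)^2$, we have $\E\|\hat\bg\|^2\le\sigma^2$.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:policy} and \ref{as:fisher} hold, and let $\rho>0$, $0<\eta\le\mu_F/(4L)$ and $B\ge\kappa^6$. For all $N,K\ge1$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\frac1K\sum_{k=1}^K\E\|\nabla J(\theta^k)\|^2
\le\frac{3(G^2+\rho)\Delta}{\eta K}+16\kappa^8\sigma^2\Big(\frac1{NB}+\frac{\chi}{B^2}\Big).
\end{equation}
In particular, the left side is at most $\epsilon$ when
\begin{equation}\label{eq:choice}
K\ge\frac{4(G^2+\rho)\Delta}{\eta\epsilon},\qquad
B\ge\frac{128\kappa^8\sigma^2}{N\epsilon},\qquad
B\ge\frac{12\chi\kappa^4\sigma}{\sqrt\epsilon}.
\end{equation}
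The third condition is redundant if $N\le\sigma/\sqrt\epsilon$ or if the batch is split.
\end{theorem}

\paragraph{Proof sketch.}
Suppose first that the estimates are exact. Multiply line 3 by $F(\theta^k)+\rho\bI$ and average over $i$. By \eqref{eq:zero},
\[
F(\theta^k)\by^k+\rho(\by^k-\by^{k-1})=\nabla J(\theta^k).
\]
This describes a ball with velocity $\by^k$, mass $\rho$ and friction $F$. The inner product with $\by^k$ shows that $J-\frac{\eta\rho}{2}\|\by\|^2$ gains a fixed multiple of $\|\nabla J(\theta^k)\|^2$ in each round. With samples, the matrices $(\bH_i^k+\rho\bI)^{-1}$ differ between agents but have a common conditional mean. The same cancellation therefore occurs, up to a noise term. Appendix \ref{ap:proof} contains the full proof.

\paragraph{Recovering the theorem of \cite{lan}.}
With $L_J=\frac{MR}{(1-\gamma)^2}+\frac{2G^2R}{(1-\gamma)^3}$, the parameters printed there are
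\[
\eta_0=\frac{\mu_F^2}{4G^2(56G^2+L_J)},\qquad
K_0=\frac{16G^2\Delta(56G^2+L_J)^2+28G^2\mu_F^3}{(56G^2+L_J-56G^2\mu_F)\mu_F^2\epsilon}.
\]
Since $L\le L_J$ and $\mu_F\le G^2$, the step $\eta_0$ is admissible. If $K_0$ is positive, dropping the last term of its numerator and the negative term of its denominator gives $K_0\ge4\Delta/(\eta_0\epsilon)$. So the first condition in \eqref{eq:choice} holds for $\eta=\eta_0$ and every $K\ge(G^2+\rho)K_0$. This includes $K_0$ itself when $G^2+\rho\le1$.

The same reasoning applies with the smaller smoothness constant $L$ in place of $L_J$. That choice gives the advertised order $K=\mathcal{O}(\frac1{(1-\gamma)^2\epsilon})$, whereas the printed $L_J$ costs one more factor $\frac{1}{1-\gamma}$. Here $\mathcal{O}$ hides $G,M,R,\mu_F,\rho$ and, as in \cite{lan}, the initial gap $\Delta$.

\begin{table}[ht]
\centering
\caption{Cost per agent from Theorem \ref{thm:main}, with $\eta=\mu_F/(4L)$.}\label{tab}
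\smallskip
\begin{tabular}{lcc}
\toprule
& Split batch & Shared batch\\
\midrule
Rounds & $\mathcal{O}\big(\frac1{(1-\gamma)^2\epsilon}\big)$ & $\mathcal{O}\big(\frac1{(1-\gamma)^2\epsilon}\big)$\\[4pt]
Samples per round & $\mathcal{O}\big(1+\frac1{(1-\gamma)^4N\epsilon}\big)$ & $\mathcal{O}\big(1+\frac1{(1-\gamma)^4N\epsilon}+\frac1{(1-\gamma)^2\sqrt\epsilon}\big)$\\[4pt]
Total communication & $\mathcal{O}\big(\frac d{(1-\gamma)^2\epsilon}\big)$ & $\mathcal{O}\big(\frac d{(1-\gamma)^2\epsilon}\big)$\\
\bottomrule
\end{tabular}
\end{table}

Table \ref{tab} lists the resulting costs. For every $N$ and every $\epsilon\le\sigma^2/N^2$, both columns give the total of $\mathcal{O}(\frac1{(1-\gamma)^6N\epsilon^2})$ samples per agent stated in \cite{lan}, with a constant independent of $N$ and $d$.

\section{Examples}

This section explains why Theorem \ref{thm:main} differs from the printed statement. The proof of the theorem does not use it.

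\medskip
\noindent\textbf{Setup}: Take one state, three actions with rewards $(R,0,0)$, $\gamma=\frac12$ and $d=1$. For $\omega>0$, let
\[
\pi_\theta=\tfrac19\big(2+\cos\omega\theta,\ 2+\sin\omega\theta,\ 5-\cos\omega\theta-\sin\omega\theta\big),
\qquad\text{so that}\quad J(\theta)=\tfrac{2R}9(2+\cos\omega\theta).
\]
The vector $\pi_\theta$ is positive, smooth and periodic, and its derivative never vanishes. Hence both assumptions hold, with $G^2$, $M$ and $\mu_F$ equal to fixed multiples of $\omega^2$. Start at a point with $\sin\omega\theta^1=1$, and write $\mathcal{E}$ for the left side of \eqref{eq:main}.

\begin{proposition}\label{prop:sharp}
In this example the following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is an absolute constant $c>0$ such that, for each $\omega$ and all large $R$, the bound $\mathcal{E}\le\epsilon$ forces $K\ge cG^2K_0$. This is so for any update rule.
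\item Fix $\omega,R,\eta,K$ and $N=1$. Then $\mathcal{E}\to J'(\theta^1)^2>0$ as $\rho\to\infty$, uniformly in $B$.
\item Fix $\omega=R=1$, $\rho>0$ and $0<\eta\le\mu_F/(4L)$, and use a shared batch. There is $c>0$ such that $\liminf_{N\to\infty}\mathcal{E}\ge c/B^2$ for all large $B$ and all $K\ge3$.
\end{enumerate}
\end{proposition}

The proof is in Appendix \ref{ap:sharp}. By (a), $K_0$ lacks a factor $G^2$, and by (b), the iteration count must depend on $\rho$. By (c), a shared batch needs a size of order $\epsilon^{-1/2}$, however many agents take part.

\medskip
\noindent\textbf{One ADMM pass need not contract}: The argument in \cite{lan} uses the inequality $\|\by^k-\hat w^k\|^2\le(1-\mu_F/G^2)\|\by^{k-1}-\hat w^k\|^2$ for the pooled direction $\hat w^k=(\sum_i\bH_i^k)^{-1}\sum_i\bg_i^k$. This can fail for every $\rho$. If $d=1$, $N=2$, $\bg_1^1=-\bg_2^1\ne0$ and $\bH_1^1\ne\bH_2^1$, then $\by^0=\hat w^1=0$ but $\by^1\ne0$. Our proof therefore also closes a gap.

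\section{Conclusion \& Discussion}

Seen from the server, FedNPG-ADMM is a heavy-ball method whose mass is the ADMM penalty. Its rate follows from the energy lost to friction, and its speedup from the conditional independence of the agents' errors. Neither fact requires the ADMM iterates to approach the solution of the subproblem.

\medskip
\noindent\textbf{Limitations:} (1) Like the proof in \cite{lan}, ours does not cover the trust-region normalization or biased advantage estimates. (2) The cancellation uses a common environment, equal batch sizes and full participation. (3) We have not optimized the powers of $\kappa$.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{ap:proof}

The first lemma is known \cite{yuan}. We include its proof for completeness.

\begin{lemma}\label{lem:smooth}
For all $\theta,\theta'$, we have $|J(\theta')-J(\theta)-\langle\nabla J(\theta),\theta'-\theta\rangle|\le\frac L2\|\theta'-\theta\|^2$.
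\end{lemma}

\begin{proof}
Write $J=\sum_t\gamma^t\int r(s_t,a_t)\,q_t\,dm_t$, where $q_t=\prod_{h\le t}\pi_\theta(a_h\mid s_h)$ and the finite measure $m_t$ on histories does not depend on $\theta$. Differentiate along a line at unit speed. The function $Z_t=(\log q_t)'$ is $(t+1)M$-Lipschitz, so $q_t'=q_tZ_t$ is Lipschitz and $q_t''=q_t(Z_t^2+Z_t')$ almost everywhere. Under $q_t\,dm_t$, the variable $Z_t$ is a sum of $t+1$ martingale differences bounded by $G$, so $\int Z_t^2q_t\,dm_t\le(t+1)G^2$. By Fubini's theorem, $J'$ is Lipschitz with constant $R(G^2+M)\sum_t(t+1)\gamma^t=L$.
\end{proof}

\begin{lemma}\label{lem:ball}
If $B\ge\kappa^6$, then in every round
\begin{equation}\label{eq:ball}
\bD_k\by^k+\rho(\by^k-\by^{k-1})=\nabla J(\theta^k)+\be^k,
\end{equation}
where $\bD_k$ is symmetric, $\frac{\mu_F}2\bI\preceq\bD_k\preceq G^2\bI$, and $\E\|\be^k\|^2\le16\kappa^6\sigma^2\big(\frac1{NB}+\frac\chi{B^2}\big)$.
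\end{lemma}

\begin{proof}
Let $\E_k$ denote expectation given the first $k-1$ rounds. Abbreviate $\bg=\nabla J(\theta^k)$ and $F=F(\theta^k)$, and omit the index $k$ where it is clear. Note that $\|\bg\|\le\sigma$ and $\kappa\ge1+2\sqrt2$. For a family $x=(x_i)$ of random vectors, put $\rms{x}^2=\frac1N\sum_i\E\|x_i\|^2$. Define
\[
\bP_i=\rho(\bH_i+\rho\bI)^{-1},\qquad \bP=\E_k\bP_i,\qquad \bv_i^k=\rho\by^{k-1}-\lambda_i^k.
\]
The matrix $\bP$ is the same for all agents. Line 3 of Algorithm \ref{alg} reads
\[
\rho\by_i^k=\bP(\bg+\bv_i^k)+\bn_i,\qquad\text{where}\quad
\bn_i=(\bP_i-\bP)(\bg+\bv_i^k)+\bP_i(\bg_i-\bg).
\]
With $\bar\bn=\frac1N\sum_i\bn_i$, lines 4 and 5 and \eqref{eq:zero} give
\begin{equation}\label{eq:split}
\rho\by^k=\bP(\bg+\rho\by^{k-1})+\bar\bn,\qquad
\lambda_i^{k+1}=(\bI-\bP)\lambda_i^k+\bn_i-\bar\bn.
\end{equation}
The first identity is \eqref{eq:ball} with $\bD_k=\rho(\bP^{-1}-\bI)$ and $\be^k=\bP^{-1}\bar\bn$. It remains to bound $\bP$ and $\bar\bn$.

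\medskip\noindent\emph{Step 1: the spectrum of $\bP$.}
Let $\bP_F=\rho(F+\rho\bI)^{-1}$ and $\beta=G^2/(\rho\sqrt B)\le\kappa^{-2}$. We have $\bP_i-\bP_F=\rho^{-1}\bP_i(F-\bH_i)\bP_F$, and $\E_k\fro{\bH_i-F}^2\le G^4/B$ in the Frobenius norm. Since $\bP_i$ and $\bP_F$ have operator norm at most one,
\begin{equation}\label{eq:resolvent}
\E_k\fro{\bP_i-\bP}^2+\fro{\bP-\bP_F}^2=\E_k\fro{\bP_i-\bP_F}^2\le\beta^2.
\end{equation}
Moreover, $\frac\rho{\rho+\mu_F/2}-\frac\rho{\rho+\mu_F}=\frac1{(1+2\rho/\mu_F)(1+\mu_F/\rho)}\ge\kappa^{-2}\ge\beta$. Together with $\bH_i\preceq G^2\bI$ and $F\succeq\mu_F\bI$, this yields
\[
\frac\rho{\rho+G^2}\,\bI\preceq\bP\preceq\bP_F+\beta\bI\preceq\frac\rho{\rho+\mu_F/2}\,\bI.
\]
These are the claimed bounds on $\bD_k$. They also place the spectrum of $\bP$ in $[\frac1\kappa,1-\frac1\kappa]$.

\medskip\noindent\emph{Step 2: the state stays bounded.}
By \eqref{eq:resolvent} and $\E_k\|\bg_i-\bg\|^2\le\sigma^2/B$,
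\begin{equation}\label{eq:noise}
\rms{\bn}\le\beta\big(\sigma+\rms{\bv^k}\big)+\frac\sigma{\sqrt B}\le\frac\kappa{\sqrt B}\big(\sigma+\rms{\bv^k}\big).
\end{equation}
Subtracting the two identities in \eqref{eq:split} gives
\[
\bv_i^{k+1}=\big[\rho\bP\by^{k-1}-(\bI-\bP)\lambda_i^k\big]+\bP\bg+(2\bar\bn-\bn_i).
\]
By \eqref{eq:zero}, the cross terms vanish when we square the bracket, or $\bv_i^k$, and sum over $i$. So Step 1 bounds the rms norm of the bracket by $(1-\frac1\kappa)\rms{\bv^k}$. Also $\sum_i\|2\bar\bn-\bn_i\|^2=\sum_i\|\bn_i\|^2$. Since $\kappa/\sqrt B\le\frac1{2\kappa}$, we obtain
\[
\rms{\bv^{k+1}}\le\Big(1-\frac1\kappa\Big)\rms{\bv^k}+\sigma+\rms{\bn}
\le\Big(1-\frac1{2\kappa}\Big)\rms{\bv^k}+\frac{3\sigma}2.
\]
As $\bv^1=0$, induction gives $\rms{\bv^k}\le3\kappa\sigma$ for all $k$. Hence $\rms{\bn}\le4\kappa^2\sigma/\sqrt B$ by \eqref{eq:noise}.

\medskip\noindent\emph{Step 3: averaging the noise.}
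Given the past, the $\bn_i$ are independent and have the common mean $\bb=\E_k[(\bP_i-\bP)(\bg_i-\bg)]$. For a split batch, $\bb=0$. For a shared batch, $\|\bb\|\le\beta\sigma/\sqrt B\le\kappa\sigma/B$ by Cauchy--Schwarz. Therefore
\begin{equation}\label{eq:average}
\E\|\bar\bn-\bb\|^2\le\frac{\rms{\bn}^2}N\le\frac{16\kappa^4\sigma^2}{NB},\qquad
\E\|\bar\bn\|^2\le\frac{16\kappa^4\sigma^2}{NB}+\frac{\chi\kappa^2\sigma^2}{B^2}.
\end{equation}
The lemma follows because $\|\be^k\|\le\kappa\|\bar\bn\|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bp^k$ be the left side of \eqref{eq:ball}, and let $W_k=\langle\bD_k\by^k,\by^k\rangle+\rho\|\by^k-\by^{k-1}\|^2$. The bound $\bD_k\preceq G^2\bI$ and Cauchy--Schwarz give $\|\bp^k\|^2\le(G^2+\rho)W_k$. Expanding the square in $W_k$ and using $\bD_k\succeq\frac{\mu_F}2\bI$ gives
\[
\langle\bp^k,\by^k\rangle\ge\frac12W_k+\frac{\mu_F}4\|\by^k\|^2+\frac\rho2\big(\|\by^k\|^2-\|\by^{k-1}\|^2\big).
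\]
Now use Lemma \ref{lem:smooth}, $L\eta\le\mu_F/4$ and $\langle\be^k,\by^k\rangle\le\frac{\mu_F}8\|\by^k\|^2+\frac2{\mu_F}\|\be^k\|^2$:
\begin{align*}
\frac{J(\theta^{k+1})-J(\theta^k)}\eta
&\ge\langle\bp^k-\be^k,\by^k\rangle-\frac{\mu_F}8\|\by^k\|^2\\
&\ge\frac{\|\bp^k\|^2}{2(G^2+\rho)}+\frac\rho2\big(\|\by^k\|^2-\|\by^{k-1}\|^2\big)-\frac2{\mu_F}\|\be^k\|^2.
\end{align*}
Sum over $k$, recalling that $\by^0=0$. Since $\|\nabla J(\theta^k)\|^2\le\frac32\|\bp^k\|^2+3\|\be^k\|^2$, we get
\[
\sum_{k=1}^K\|\nabla J(\theta^k)\|^2\le\frac{3(G^2+\rho)\Delta}\eta+\Big(\frac{6(G^2+\rho)}{\mu_F}+3\Big)\sum_{k=1}^K\|\be^k\|^2.
\]
The last coefficient is at most $\kappa^2$, because $\kappa^2\ge4(1+\frac{G^2}\rho)\frac{2\rho}{\mu_F}=\frac{8(G^2+\rho)}{\mu_F}$ and $\kappa^2\ge12$. Taking expectations and applying Lemma \ref{lem:ball} proves \eqref{eq:main}. Under \eqref{eq:choice}, its right side is at most $(\frac34+\frac18+\frac19)\epsilon<\epsilon$.
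\end{proof}

The same proof covers any $\by^0$ and any initial dual variables that satisfy \eqref{eq:zero}. One adds $\frac{\eta\rho}2\|\by^0\|^2$ to $\Delta$ and replaces $\sigma$ by $\max\{\sigma,\rms{\bv^1}\}$.

\section{Proof of Proposition \ref{prop:sharp}}\label{ap:sharp}

\begin{proof}
(a) The term $k=1$ alone shows that $\mathcal{E}\le\epsilon$ forces $K\epsilon\ge J'(\theta^1)^2=4R^2\omega^2/81$. As $R\to\infty$, we have $K_0\epsilon\sim16G^2\Delta L_J/\mu_F^2$, which is $R^2$ times a constant independent of $\omega$. The claim follows because $G^2$ is a fixed multiple of $\omega^2$.

(b) For $N=1$ the dual variable is zero, so $|\by^k|\le|\by^{k-1}|+|\bg_1^k|/\rho$. Hence $\E|\theta^k-\theta^1|\le\eta k^2\sigma/\rho$ for every $B$. This suffices, since $(J')^2$ is Lipschitz.

(c) In the notation of Lemma \ref{lem:ball}, $\bP$ and $\bb$ are now continuous scalar functions of $\theta^k$. Fix $B\ge\kappa^6$ and let $N\to\infty$. By \eqref{eq:split}, \eqref{eq:average} and induction on $k$, the iterates converge in probability to the deterministic sequence given by $y^0=0$ and
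\begin{equation}\label{eq:limit}
\rho y^k=\bP(\theta^k)\big(J'(\theta^k)+\rho y^{k-1}\big)+\bb(\theta^k),\qquad\theta^{k+1}=\theta^k+\eta y^k.
\end{equation}
As $J'$ is bounded and continuous, it is enough to prove the lower bound for this sequence.

Expand $h\mapsto\rho/(h+\rho)$ to first order at $F$. Since $\E(\bH_i-F)^4=\mathcal{O}(B^{-2})$, Cauchy--Schwarz gives, uniformly in $\theta$,
\[
\bb(\theta)=-\frac{\rho\operatorname{Cov}(\hat\bH,\hat\bg)}{(F+\rho)^2B}+\mathcal{O}(B^{-3/2}),\qquad
\operatorname{Cov}(\hat\bH,\hat\bg)=2\E_{\nu_\theta}[\psi_\theta^3A_\theta]-FJ'.
\]
The stationary set is $\mathcal{Z}=\{\theta:\sin\theta=0\}$. Where $\cos\theta=1$, the scores are $(0,\frac12,-\frac14)$ and the covariance is $-\frac1{72}$. Where $\cos\theta=-1$, the scores are $(0,-\frac12,\frac16)$ and the covariance is $\frac4{729}$. So there is $c_1>0$ such that $|\bb|\ge c_1/B$ within a fixed distance of $\mathcal{Z}$, for all large $B$.

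We have $|J'|\le\frac29=\max|J''|\le L$, and $|\bb/\bP|\le L$ for large $B$. Then \eqref{eq:limit} gives $(\rho+\mu_F/2)|y^k|\le\rho|y^{k-1}|+2L$. Thus $|y^k|\le4L/\mu_F$, and every step has length at most $1$.

Put $\tau=c_1/(2B(4\rho/\eta+L))$, which tends to zero as $B$ grows. Suppose that $\theta^{k-1},\theta^k,\theta^{k+1}$ all lie within $\tau$ of $\mathcal{Z}$. The points of $\mathcal{Z}$ are more than $3$ apart, so all three lie near the same point, and $|y^{k-1}|,|y^k|\le2\tau/\eta$. Then \eqref{eq:limit} gives $|\bb(\theta^k)|\le(4\rho/\eta+L)\tau=c_1/(2B)$, a contradiction. So among any three consecutive iterates, one has $|J'|\ge\frac29\sin\tau\ge\tau/9$. For $K\ge3$ there are at least $K/5$ such iterates, and $\liminf_{N\to\infty}\mathcal{E}\ge\tau^2/405$.
\end{proof}

\end{document}
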